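# A short proof of the attainable accuracy of the multishift CGLS method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the multishift CGLS method for the systems

$$(\mathbf A^{\mathrm T}\mathbf A+\sigma\mathbf I)\mathbf x^\sigma=\mathbf A^{\mathrm T}\mathbf b,$$

where $\mathbf A$ has full column rank. Van den Eshof and Sleijpen bounded the error that roundoff in the Lanczos part of this method causes in the iterate for $\sigma=0$. They assume that the recursively computed least squares residual has converged, and their bounds contain a growth factor determined by the computed coefficients. We give a short proof of their result, under the same assumptions and with smaller constants. The iterate is a double sum of computed residuals with positive weights, and the bounds follow by counting the roundings of each term. By averaging we also obtain a bound for $\sigma>0$, with a similar growth factor, provided that the damped problem is not numerically singular. As in the original result, roundoff in the construction of the iterates is not included.

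**Key words:** CGLS, shifted systems, attainable accuracy, finite precision arithmetic, Tikhonov regularization

## 1 Introduction

In Tikhonov regularization and in lattice quantum chromodynamics one has to solve

$$(\mathbf A^{\mathrm T}\mathbf A+\sigma\mathbf I)\mathbf x^\sigma=\mathbf A^{\mathrm T}\mathbf b \tag{1}$$

for many shifts $\sigma\ge0$. All these systems generate the same Krylov subspaces, so one basis can serve them all, see, e.g., [5, 10]. A *multishift* method therefore has a Lanczos part, which builds the basis, and an inversion part, which forms the iterates.

The attainable accuracy of the conjugate gradient (CG) method and of its least squares variant CGLS is usually studied through the gap between the true and the recursively computed residual, see Greenbaum [7] and Björck, Elfving and Strakoš [2]. Such results do not apply directly to a multishift method, whose iterates are not formed from the search directions that update this residual. Van den Eshof and Sleijpen [4] proposed the CGLS recurrences for the Lanczos part. Their main result [4, Lemma 5.3] is that, for $\sigma=0$ and after convergence of the computed residual, the error caused by this part contains no explicit square of the condition number. Their proof derives a perturbed Lanczos relation and splits the true residual into structured error terms. It bounds these with the residual gap estimate of [2] and an auxiliary exact CG process, using monotonicity properties of that process and a comparison with its minimal residual approximations.

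We are not aware of another proof of this result. Among recent related work, Chen [3] simplifies the finite precision theory of the three-term Lanczos process, and Bake, Carson and Ma [1] bound the errors of preconditioned CG without assuming that the computed residual converges.

The goal of this paper is to show that none of the tools above is needed. The multishift iterate and the CGLS iterate are two evaluations of one double sum with positive weights. The sum of the norms of its terms controls every rounding error that matters, and it is bounded by one application of the Cauchy–Schwarz inequality.

The ingredients are classical. The expansion of search directions in residuals goes back to Hestenes and Stiefel [8], and it is used in [1, 4] to bound individual search directions. The counting of roundings is Wilkinson's analysis of inner products and of Horner's rule, see [9, Chapters 3 and 5]. The comparison with the CGLS iterate and the scalar estimate (10) below also occur in [4]. Our contribution is to bound the double sum as a whole.

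Section 2 describes the method and states the result of [4]. Section 3 contains the complete proof. Section 4, which is not needed for that proof, treats positive shifts, a case left for future work in [4].

## 2 The multishift CGLS method

Let $\mathbf A$ be a real matrix with $n$ linearly independent columns, and let $\mathbf A^{\mathrm T}\mathbf b\ne\mathbf 0$. We write $\mathbf x=\mathbf A^\dagger\mathbf b$, $\mathbf z=\mathbf b-\mathbf A\mathbf x$ and $\kappa(\mathbf A)=\|\mathbf A\|\|\mathbf A^\dagger\|$. All norms are Euclidean.

The Lanczos part starts from $\mathbf z_0=\mathbf b$ and $\mathbf p_0=\mathbf r_0=\mathbf A^{\mathrm T}\mathbf z_0$, and executes

$$\mathbf c_j=\mathbf A\mathbf p_j,\qquad \mathbf z_{j+1}=\mathbf z_j-\alpha_j\mathbf c_j,\qquad \mathbf r_{j+1}=\mathbf A^{\mathrm T}\mathbf z_{j+1},\qquad \mathbf p_{j+1}=\mathbf r_{j+1}+\beta_j\mathbf p_j, \tag{2}$$

with $\phi_j=\|\mathbf r_j\|^2$, $\alpha_j=\phi_j/\|\mathbf c_j\|^2$ and $\beta_j=\phi_{j+1}/\phi_j$. From now on these symbols denote the *computed* quantities. We consider $k\ge1$ steps without breakdown, that is, $\mathbf r_j$ and $\mathbf c_j$ are nonzero for $j<k$.

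Let $\mathbf R_k=[\mathbf r_0,\dots,\mathbf r_{k-1}]$ and $\Delta_k=\operatorname{diag}(\alpha_0,\dots,\alpha_{k-1})$. Let $J_k$ be unit lower bidiagonal with subdiagonal entries $-1$, and let $U_k$ be unit upper bidiagonal with superdiagonal entries $-\beta_0,\dots,-\beta_{k-2}$. The multishift iterates are

$$\mathbf x_k^\sigma=\mathbf R_k(S_k+\sigma I)^{-1}e_1,\qquad S_k\equiv J_k\Delta_k^{-1}U_k, \tag{3}$$

and we abbreviate $\mathbf x_k=\mathbf x_k^0$. As in [4, Section 5], the expression (3) is evaluated exactly from the computed data.

### 2.1 The model of computer arithmetic

We use the model of [4]. Every basic operation has a relative error of at most $\varepsilon$. A product of $\mathbf A$ or $\mathbf A^{\mathrm T}$ with a vector $\mathbf v$ has an error of norm at most $\varepsilon c\|\mathbf A\|\|\mathbf v\|$ or $\varepsilon c'\|\mathbf A\|\|\mathbf v\|$, respectively. In this model the coefficients $\alpha_j$ and $\beta_j$ that appear in $S_k$ are positive.

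To keep track of higher order terms we assume $(n+k+c)\varepsilon\le\frac12$, and we write

$$s\lesssim t\quad\text{if}\quad s\le\bigl(1+C(n+k+c)\varepsilon\bigr)\,t\quad\text{for an absolute constant } C.$$

Thus $s\lesssim\varepsilon t$ is a precise form of $s\le\varepsilon t+\mathcal O(\varepsilon^2)$.

### 2.2 The result of van den Eshof and Sleijpen

Put $\psi_j=(\phi_0\beta_0\cdots\beta_{j-1})^{1/2}$, $\Psi_k=\operatorname{diag}(\psi_0,\dots,\psi_{k-1})$ and $T_k=\Psi_kS_k\Psi_k^{-1}$. The growth factor of [4] is[^1]

$$\Theta_k\equiv\frac{\|T_k^{-1}e_1\psi_0\|}{\|\mathbf x\|}=\frac{\|\Psi_kS_k^{-1}e_1\|}{\|\mathbf x\|}. \tag{4}$$

In exact arithmetic it equals $\|\mathbf x_k\|/\|\mathbf x\|$. The iteration is assumed to be stopped at a step $k$ for which

$$\|\mathbf z_k-\mathbf z\|\le d\varepsilon\|\mathbf A\|\|\mathbf x\|. \tag{5}$$

[^1]: Equation (27) of [4] has $\psi_0$ in place of $\phi_0$ under the square root. This is a misprint, as the proof of Lemma 5.1 there shows.

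**Proposition 2.1 (van den Eshof and Sleijpen [4, Lemma 5.3])** *If (5) holds, then*

$$\|\mathbf x-\mathbf x_k\|\le\varepsilon\Bigl(\kappa(\mathbf A)\bigl(d+5k+k^{3/2}(c+5)\Theta_k\bigr)+5k^{3/2}\Theta_k\Bigr)\|\mathbf x\|+5\varepsilon k\,\kappa(\mathbf A)\frac{\|\mathbf z\|}{\|\mathbf A\|}+\mathcal O(\varepsilon^2),$$

$$\|(\mathbf b-\mathbf A\mathbf x_k)-\mathbf z\|\le\varepsilon\bigl(d+5k+k^{3/2}(c+10)\Theta_k\bigr)\|\mathbf A\|\|\mathbf x\|+5\varepsilon k\|\mathbf z\|+\mathcal O(\varepsilon^2).$$

## 3 The impact of rounding errors for $\sigma=0$

### 3.1 The iterate as a double sum

For $i\le j$ let $\pi_{ij}=\beta_i\cdots\beta_{j-1}$, with $\pi_{jj}=1$. These are the nonzero entries of $U_k^{-1}$, indexed from zero. All entries of $J_k^{-1}e_1$ equal one, so the vector $y=S_k^{-1}e_1$ has entries

$$y_i=\sum_{j=i}^{k-1}\alpha_j\pi_{ij}. \tag{6}$$

Hence

$$\mathbf x_k=\sum_{i<k}y_i\mathbf r_i=\sum_{j<k}\alpha_j\sum_{i\le j}\pi_{ij}\mathbf r_i. \tag{7}$$

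The weights are positive, so the sum of the norms of all terms of the double sum is

$$\mu_k\equiv\sum_{j<k}\alpha_j\sum_{i\le j}\pi_{ij}\|\mathbf r_i\|=\sum_{i<k}y_i\|\mathbf r_i\|. \tag{8}$$

**Lemma 3.1** *We have*

$$\mu_k\lesssim\sqrt k\,\Theta_k\|\mathbf x\|. \tag{9}$$

*Proof.* The product that defines $\psi_i^2$ telescopes, up to one rounding per factor, and $\phi_i$ is a computed sum of $n$ squares. Therefore

$$\psi_i^2\ge(1-\varepsilon)^i\phi_i\ge(1-\varepsilon)^{n+i}\|\mathbf r_i\|^2,\qquad\text{so that}\qquad\|\mathbf r_i\|\lesssim\psi_i. \tag{10}$$

By the Cauchy–Schwarz inequality and (4), $\mu_k\lesssim\sum_i y_i\psi_i\le\sqrt k\,\|\Psi_ky\|=\sqrt k\,\Theta_k\|\mathbf x\|$. □

### 3.2 Counting the roundings

We compare $\mathbf x_k$ with the exactly accumulated CGLS iterate, and we also need the residual gap of the latter:

$$\widehat{\mathbf x}_k\equiv\sum_{j<k}\alpha_j\mathbf p_j,\qquad \mathbf g_k\equiv(\mathbf b-\mathbf A\widehat{\mathbf x}_k)-\mathbf z_k .$$

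**Lemma 3.2** *We have*

$$\|\widehat{\mathbf x}_k-\mathbf x_k\|\lesssim2k\varepsilon\mu_k,\qquad\sum_{j<k}\alpha_j\|\mathbf p_j\|\lesssim\mu_k, \tag{11}$$

$$\|\mathbf g_k\|\lesssim\varepsilon k\|\mathbf b\|+\varepsilon(k+1+c)\|\mathbf A\|\mu_k. \tag{12}$$

*Proof.* A rounded vector addition or scaling multiplies the exact result by a diagonal matrix $\mathbf I+\mathbf E$ with $\|\mathbf E\|\le\varepsilon$. A term that passes through $\ell\le2k$ such operations thus acquires a relative error of at most $(1+\varepsilon)^\ell-1\lesssim\ell\varepsilon$.

The last recurrence in (2) evaluates $\sum_{i\le j}\pi_{ij}\mathbf r_i$ by Horner's rule, with two roundings per step. Hence, for $j<k$,

$$\Bigl\|\mathbf p_j-\sum_{i\le j}\pi_{ij}\mathbf r_i\Bigr\|\lesssim2k\varepsilon\sum_{i\le j}\pi_{ij}\|\mathbf r_i\|,\qquad\text{and so}\qquad\|\mathbf p_j\|\lesssim\sum_{i\le j}\pi_{ij}\|\mathbf r_i\|.$$

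Multiplying by $\alpha_j$ and summing over $j$ gives (11), by (7) and (8).

The second recurrence in (2) evaluates $\mathbf b-\sum_{j<k}\alpha_j\mathbf c_j$. The term $\mathbf b$ is rounded $k$ times and each other term at most $k+1$ times. Moreover, $\|\mathbf c_j-\mathbf A\mathbf p_j\|\le\varepsilon c\|\mathbf A\|\|\mathbf p_j\|$, and in particular $\|\mathbf c_j\|\lesssim\|\mathbf A\|\|\mathbf p_j\|$. Hence

$$\|\mathbf g_k\|\lesssim\varepsilon k\|\mathbf b\|+\varepsilon(k+1+c)\|\mathbf A\|\sum_{j<k}\alpha_j\|\mathbf p_j\|,$$

and (12) follows from (11). □

### 3.3 The attainable accuracy

**Theorem 3.1** *In the setting of Section 2, if (5) holds, then*

$$\|\mathbf x-\mathbf x_k\|\lesssim\varepsilon\Bigl(\kappa(\mathbf A)\bigl(d+k+\sqrt k\,(k+1+c)\Theta_k\bigr)+2k^{3/2}\Theta_k\Bigr)\|\mathbf x\|+\varepsilon k\,\kappa(\mathbf A)\frac{\|\mathbf z\|}{\|\mathbf A\|},$$

$$\|(\mathbf b-\mathbf A\mathbf x_k)-\mathbf z\|\lesssim\varepsilon\bigl(d+k+\sqrt k\,(3k+1+c)\Theta_k\bigr)\|\mathbf A\|\|\mathbf x\|+\varepsilon k\|\mathbf z\|.$$

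*Proof.* We have $\mathbf A(\mathbf x-\widehat{\mathbf x}_k)=(\mathbf z_k-\mathbf z)+\mathbf g_k$. With (5), (9), (12) and $\|\mathbf b\|\le\|\mathbf z\|+\|\mathbf A\|\|\mathbf x\|$, this gives

$$\|\mathbf A(\mathbf x-\widehat{\mathbf x}_k)\|\lesssim\varepsilon\bigl(d+k+\sqrt k\,(k+1+c)\Theta_k\bigr)\|\mathbf A\|\|\mathbf x\|+\varepsilon k\|\mathbf z\|.$$

By (9) and (11), $\|\widehat{\mathbf x}_k-\mathbf x_k\|\lesssim2\varepsilon k^{3/2}\Theta_k\|\mathbf x\|$. Insert these two estimates in

$$\|\mathbf x-\mathbf x_k\|\le\|\mathbf A^\dagger\|\,\|\mathbf A(\mathbf x-\widehat{\mathbf x}_k)\|+\|\widehat{\mathbf x}_k-\mathbf x_k\|,$$

$$\|(\mathbf b-\mathbf A\mathbf x_k)-\mathbf z\|\le\|\mathbf A(\mathbf x-\widehat{\mathbf x}_k)\|+\|\mathbf A\|\,\|\widehat{\mathbf x}_k-\mathbf x_k\|.\qquad\square$$

Since $k+1+c\le k(c+5)$ and $3k+1+c\le k(c+10)$, Theorem 3.1 implies Proposition 2.1 term by term. The constant $c$ is now multiplied by $\sqrt k$ instead of $k^{3/2}$, and the higher order terms hide no dependence on $\kappa(\mathbf A)$.

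## 4 The impact of rounding errors for $\sigma>0$

The iterate for a positive shift is an average of unshifted iterates, so the estimates of Section 3 can be averaged too. Related representations are known in exact arithmetic. Gerth and Soodhalter [6] obtain the shifted iterate by filtering the Lanczos coefficients of the unshifted one, and convex combinations of CG iterates already appear in [8]. The identity below requires only positive coefficients, and therefore holds for the computed data.

### 4.1 The shifted iterate as a convex combination

Fix $\sigma>0$. Let $y^\sigma=(S_k+\sigma I)^{-1}e_1$ have entries $y^\sigma_0,\dots,y^\sigma_{k-1}$, and define

$$w_j=\sigma y_j^\sigma\quad(j<k),\qquad w_k=y^\sigma_{k-1}/\alpha_{k-1},\qquad\mu^\sigma=\sum_{i<k}y_i^\sigma\|\mathbf r_i\|.$$

We set $\mathbf x_0=\widehat{\mathbf x}_0=\mathbf 0$, $\mathbf g_0=\mathbf 0$ and $\mu_0=0$.

**Lemma 4.1** *The $w_j$ are nonnegative and sum to one, and*

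$$\mathbf x_k^\sigma=\sum_{j=0}^kw_j\mathbf x_j,\qquad\mu^\sigma=\sum_{j=0}^kw_j\mu_j.$$

*Proof.* We have $T_k=L^{\mathrm T}\Delta_k^{-1}L$, where $L$ is unit upper bidiagonal with superdiagonal entries $-\sqrt{\beta_j}$. Thus $M=T_k+\sigma I$ is symmetric positive definite with nonpositive off-diagonal entries. The matrix $I-M/\|M\|$ is then entrywise nonnegative and has norm less than one, so $M^{-1}$ is nonnegative by the Neumann series. Hence $y^\sigma=\Psi_k^{-1}M^{-1}e_1\psi_0$ is nonnegative.

The column sums of $J_k$ are $0,\dots,0,1$. Adding the equations of $(S_k+\sigma I)y^\sigma=e_1$ therefore gives $\sum_jw_j=1$.

Let $y^{(j)}$ be $S_j^{-1}e_1$ padded with zeros to length $k$, and let $y^{(0)}=0$. Then $\Delta_k^{-1}U_ky^{(j)}=e_1+\dots+e_j$. So $S_ky^{(j)}$ equals $e_1-e_{j+1}$ for $j<k$, and $e_1$ for $j=k$. It follows that

$$S_k\sum_{j=0}^kw_jy^{(j)}=e_1-\sigma y^\sigma=S_ky^\sigma,$$

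that is, $y^\sigma=\sum_jw_jy^{(j)}$. Both claims follow, since $\mathbf x_j$ and $\mu_j$ are linear in $y^{(j)}$ by (7) and (8). □

### 4.2 The attainable accuracy

Define

$$\mathbf K=(\mathbf A^{\mathrm T}\mathbf A+\sigma\mathbf I)^{-1},\qquad\kappa_\sigma=\|\mathbf A\|\|\mathbf K\|^{1/2},\qquad\mathbf z^\sigma=\mathbf b-\mathbf A\mathbf x^\sigma,$$

and the growth factor

$$\omega=1+\sqrt k\,\frac{\|(T_k+\sigma I)^{-1}e_1\psi_0\|}{\|\mathbf x^\sigma\|}.$$

**Theorem 4.1** *In the setting of Section 2, if $\sigma>0$ and $\varepsilon c'\kappa_\sigma\le1$, then*

$$\|\mathbf x^\sigma-\mathbf x_k^\sigma\|\lesssim w_k\|\mathbf K\mathbf A^{\mathrm T}\mathbf z_k\|+2\varepsilon\bigl(k+(k+1+c+c')\kappa_\sigma\bigr)\omega\|\mathbf x^\sigma\|+\varepsilon(k+c')\kappa_\sigma^2\frac{\|\mathbf z^\sigma\|}{\|\mathbf A\|}.$$

*Proof.* As in Lemma 3.1, $\|\mathbf x^\sigma\|+\mu^\sigma\lesssim\omega\|\mathbf x^\sigma\|$. Put $\mathbf f_j=\mathbf r_j-\mathbf A^{\mathrm T}\mathbf z_j$, so that $\|\mathbf f_j\|\le\varepsilon c'\|\mathbf A\|\|\mathbf z_j\|$, and let

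$$\mathbf g=\sum_{j\le k}w_j\mathbf g_j,\qquad\mathbf h=\sum_{j\le k}w_j(\widehat{\mathbf x}_j-\mathbf x_j),\qquad\mathbf f=\sum_{j<k}w_j\mathbf f_j.$$

Lemma 3.2 holds at every step $j\le k$. Averaging it by Lemma 4.1, and using $\|\mathbf b\|\le\|\mathbf z^\sigma\|+\|\mathbf A\|\|\mathbf x^\sigma\|$, we find

$$\|\mathbf h\|\lesssim2k\varepsilon\omega\|\mathbf x^\sigma\|,\qquad\|\mathbf g\|\le\sum_{j\le k}w_j\|\mathbf g_j\|\lesssim\varepsilon k\|\mathbf z^\sigma\|+\varepsilon(k+1+c)\|\mathbf A\|\omega\|\mathbf x^\sigma\|. \tag{13}$$

Next we average the identities $\mathbf b-\mathbf A\widehat{\mathbf x}_j=\mathbf z_j+\mathbf g_j$ and multiply by $\mathbf A^{\mathrm T}$. Since $\sum_{j<k}w_j\mathbf r_j=\sigma\mathbf x_k^\sigma$, the result is

$$\mathbf A^{\mathrm T}\mathbf b-(\mathbf A^{\mathrm T}\mathbf A+\sigma\mathbf I)\mathbf x_k^\sigma=w_k\mathbf A^{\mathrm T}\mathbf z_k+\mathbf A^{\mathrm T}\mathbf g+\mathbf A^{\mathrm T}\mathbf A\mathbf h-\mathbf f. \tag{14}$$

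It remains to bound $\mathbf f$. Let $\rho_j=\|\mathbf x^\sigma-\widehat{\mathbf x}_j\|$. By (11), $\rho_j\lesssim\|\mathbf x^\sigma\|+\mu_j$, so $\sum_jw_j\rho_j\lesssim\omega\|\mathbf x^\sigma\|$. Taking the inner product of $\mathbf z_j=\mathbf z^\sigma-\mathbf g_j+\mathbf A(\mathbf x^\sigma-\widehat{\mathbf x}_j)$ with $\mathbf z_j$ gives

$$\|\mathbf z_j\|^2\le\|\mathbf z_j\|\bigl(\|\mathbf z^\sigma\|+\|\mathbf g_j\|+\varepsilon c'\|\mathbf A\|\rho_j\bigr)+\|\mathbf r_j\|\rho_j,$$

and therefore

$$\|\mathbf z_j\|\le\|\mathbf z^\sigma\|+\|\mathbf g_j\|+\varepsilon c'\|\mathbf A\|\rho_j+(\|\mathbf r_j\|\rho_j)^{1/2}.$$

We sum over $j<k$ with weights $w_j$. Because $\sum_{j<k}w_j\|\mathbf r_j\|=\sigma\mu^\sigma$, the Cauchy–Schwarz inequality shows that the square roots contribute $\lesssim\sqrt\sigma\,\omega\|\mathbf x^\sigma\|$. With (13) we obtain

$$\|\mathbf f\|\lesssim\varepsilon c'\|\mathbf A\|\Bigl(\|\mathbf z^\sigma\|+\bigl(\sqrt\sigma+\varepsilon(k+1+c+c')\|\mathbf A\|\bigr)\omega\|\mathbf x^\sigma\|\Bigr). \tag{15}$$

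Finally, multiply (14) by $\mathbf K$. We have $\|\mathbf K\mathbf A^{\mathrm T}\|\le\min(\kappa_\sigma,\kappa_\sigma^2)/\|\mathbf A\|$ and $\sigma\|\mathbf K\|\le1$. Hence (13), (15) and $\varepsilon c'\kappa_\sigma\le1$ give

$$\|\mathbf K\mathbf A^{\mathrm T}\mathbf g\|\lesssim\varepsilon k\kappa_\sigma^2\frac{\|\mathbf z^\sigma\|}{\|\mathbf A\|}+\varepsilon(k+1+c)\kappa_\sigma\omega\|\mathbf x^\sigma\|,$$

$$\|\mathbf K\mathbf f\|\lesssim\varepsilon c'\kappa_\sigma^2\frac{\|\mathbf z^\sigma\|}{\|\mathbf A\|}+\varepsilon(k+1+c+2c')\kappa_\sigma\omega\|\mathbf x^\sigma\|.$$

Adding these bounds and $\|\mathbf K\mathbf A^{\mathrm T}\mathbf A\mathbf h\|\le\|\mathbf h\|$ completes the proof. □

The first term in Theorem 4.1 is due to stopping the iteration. Since $\mathbf A^{\mathrm T}\mathbf z=\mathbf 0$, it is at most $w_kd\varepsilon\kappa_\sigma\|\mathbf x\|$ if (5) holds. The other two terms have the form of the classical least squares perturbation bound [9, Chapter 20], with $\kappa_\sigma$ in the role of $\kappa(\mathbf A)$. In particular, the square of $\kappa_\sigma$ multiplies only the residual.

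## 5 Summary and outlook

We have reproved the accuracy bounds of van den Eshof and Sleijpen for $\sigma=0$, with smaller constants, by writing the iterate as a double sum with positive weights and counting roundings. No orthogonality of computed or auxiliary vectors is used. Averaging the same estimates gives a bound for every positive shift with $\varepsilon c'\kappa_\sigma\le1$.

As in [4], the convergence condition (5) is a hypothesis, and the growth factors $\Theta_k$ and $\omega$ are not bounded a priori. Our bounds also leave out the rounding errors of the inversion part, which are discussed in [4, Section 6]. It would be interesting to see whether the techniques of [1] can remove the need for (5).
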